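# A Self-Tuning Rule of Thumb for Efficient Learning of a Slowly Changing State in Social Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask whether agents who follow a rule of thumb can track a changing state as accurately as a Bayesian who sees every signal. The agents lie on a fixed, strongly connected directed network and average their neighbors' beliefs with fixed weights. They do not know the network, the noise covariance, or the variance $q_k$ of the innovations to the state. We propose a rule in which each agent, on a common calendar, rescales the weight on his signal using the variance ratio of his own forecast errors. Only beliefs are communicated. Suppose that shocks are Gaussian, signal noise is independent across agents, and $q_k$ changes gradually and exceeds $k^{-2}$ by a polylogarithmic factor. If $q_k\to0$, the ratio of each agent's mean square error to that of the centralized Bayesian tends to one. If $q_k=q$ is constant, the same rule achieves a limiting ratio of $1+O(\sqrt q)$. Our error bounds extend to correlated noise and to shocks with bounded kurtosis. We also show that no estimator adapts efficiently to all gradual variances of order $k^{-2}$. Finally, for Gaussian shocks with arbitrary innovation variances, we give a necessary and sufficient condition for almost sure learning. For gradual variances it reads $q_k\log^2k\to0$, and our rule learns whenever it holds.**

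## I. Introduction

People who follow a moving target, such as a wage or the quality of a product, combine what they observe with what their acquaintances believe. Acemoglu, Nedić and Ozdaglar [1] model this by a rule of thumb: each agent averages his belief, his neighbors' beliefs and a new signal about a state that follows a random walk. They prove mean-square convergence for suitable diminishing signal weights when the innovations die out, and an error bound for constant weights when they persist. They suggest that little rationality is needed for a network to exchange information efficiently. They leave open how learning depends on the network and when beliefs converge almost surely.

There are two obstacles to efficiency. First, averaging counts a signal according to the centrality of its owner rather than its precision [6], [8]. With a common signal weight, this can inflate the error of $m$ agents by a factor of order $\sqrt m$. Second, the weights that would remove this loss depend on centralities, on the covariance of all signals and on the speed of the state. An agent who resorts to a rule of thumb is unlikely to know any of these.

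We show that an agent needs none of this knowledge. It is enough that he watch his own *surprises*, the differences between his signals and his beliefs. If they accumulate over long stretches of time, he raises the weight on his signal, and if they cancel, he lowers it. We call a precise version of this the *variance ratio rule*. We make three contributions, all for a fixed network.

Our main result is that this rule is asymptotically efficient (Propositions 1 and 2). Suppose the shocks have bounded kurtosis, and the innovation variance $q_k$ changes gradually, tends to zero and satisfies $k^2q_k/(\log k)^{18}\to\infty$. Then every agent's mean square error is at most $(1+o(1))\sigma_*\sqrt{q_k}$, where $\sigma_*^2$ is the least noise variance of a weighted average of the signals. No planner who knows the model and assigns deterministic signal weights does better. With Gaussian shocks and independent noise, neither does a Bayesian who sees all signals. For a constant variance $q$, the same rule has limiting error at most $\sigma_*\sqrt q+O(q)$. The agents therefore need not know which of the two regimes of [1] they are in.

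Second, the lower limit on $q_k$ is sharp up to the logarithmic factor. Even a centralized estimator cannot be efficient for all gradual variances of order $k^{-2}$ (Proposition 3).

Third, we settle the question of almost sure convergence for Gaussian shocks (Proposition 4). We give a necessary and sufficient condition on an arbitrary sequence $q_k$. If any estimator learns, then so does a rule of the kind studied in [1]. For gradual variances, so does the variance ratio rule.

The main result rests on an identity. When signal weights are small, the agents nearly agree and share a common error. The deviation from one of an agent's variance ratio is then proportional to the derivative of this common error with respect to his own weight. Each agent thus measures one coordinate of a gradient that none of them could compute. We show that when all of them act on it at once, the common error falls, whatever the correlations among their signals.

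In the learning literature, Frongillo, Schoenebeck and Tamuz [7], Shahrampour, Rakhlin and Jadbabaie [17], and Dasaratha, Golub and Hak [5] study a changing state with weights that are prescribed or computed from known covariances. Carli et al. [2] and Zhao and Sayed [19] optimize the weights of related distributed filters. Two papers on a fixed state are closest to ours in aim. Kar, Moura and Poor [10] attain centralized efficiency with unknown noise variances. They use undirected networks, noise that is uncorrelated across agents, and a second consensus iteration on information matrices. Como, Fagnani and Proskurnikov [4] show that equilibrium choices of self-confidence can offset centrality, and note that their adjustment dynamics requires knowledge of the centralities and variances.

Our rule also builds on ideas from other fields. Tuning a single filter from the serial correlation of its errors goes back to Kesten [11] and Mehra [15]; see also [12], [13]. The variance ratio is the statistic of Cochrane [3] and Lo and MacKinlay [14]. Multiplicative updates with a descent property are familiar in optimal design [18]. Our contribution is to show that uncoordinated tuning of this kind makes a whole network efficient.

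Section II describes the model and the rule. Section III treats efficiency, Section IV treats almost sure convergence, and Section V concludes.

We write $\mathbf 1$ for the vector of ones, a prime for transposition, and $|\cdot|$ for the maximum norm and the matrix norm it induces. Inequalities between vectors hold coordinatewise.

## II. Model

There are $m$ agents. The state and the signal of agent $i$ satisfy

$$\theta(k+1)=\theta(k)+\nu(k),\qquad s_i(k)=\theta(k)+\xi_i(k),$$

where $\nu(k)$ is the innovation and $\xi_i(k)$ is observation noise. Agent $i$ holds a belief $x_i(k)$, and his *surprise* is $e_i(k)=s_i(k)-x_i(k)$. He updates by

$$x_i(k+1)=\sum_{j=1}^m a_{ij}x_j(k)+\alpha_i(k)e_i(k),\qquad 0<\alpha_i(k)\le a_{ii}. \tag{1}$$

This is the rule of [1] with agent-specific *signal weights* $\alpha_i(k)$. The trust matrix $A=(a_{ij})$ never changes.

Under the variance ratio rule, time is divided into *stages* $n=1,2,\dots$. Stage $n$ starts at date $K_n$ and consists of $n^2+2$ blocks of length $L_n$, where

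$$L_n=n^2\lceil e^{\sqrt n}\rceil,\qquad K_1=0,\qquad K_{n+1}=K_n+(n^2+2)L_n .$$

During stage $n$, agent $i$ uses a constant weight $\alpha_i^n$. Ignoring the first and last blocks, he computes from the $n^2$ inner blocks $b$ the quantities

$$U_i=\frac1{n^2L_n}\sum_b\Big(\sum_{k\in b}e_i(k)\Big)^2,\qquad V_i=\frac1{n^2L_n}\sum_b\sum_{k\in b}e_i(k)^2 .$$

His *variance ratio* is $\hat R_i=U_i/V_i$, with $0/0=1$. Let $\psi(R)$ be the point of $[1/2,2]$ nearest to $\sqrt R$, and let $\phi_n=e^{-\sqrt n}$. His next weight is

$$\alpha_i^{n+1}=\text{the point of }[a_{ii}\phi_{n+1},\,a_{ii}]\text{ nearest to }\alpha_i^n\,\psi(\hat R_i). \tag{2}$$

The first weight is any number in $[a_{ii}\phi_1,a_{ii}]$. To apply (2), an agent needs only the calendar, his own $a_{ii}$ and three running sums of his own surprises.

Note that $K_n\sim2n^{9/2}e^{\sqrt n}$. Hence $K_{n+1}/K_n\to1$, and $\phi_n\sim2(\log k)^9/k$ for $k$ in stage $n$.

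## III. Efficiency of Beliefs

We use the following assumptions.

**Assumption 1** (Weights). *The matrix $A$ is row stochastic, has a positive diagonal, and its directed graph is strongly connected.*

**Assumption 2** (Shocks). *The initial data $(\theta(0),x(0))$, the innovations $\nu(k)$ and the vectors $\xi(k)$, $k\ge0$, are mutually independent. Moreover:*

*(a) The initial data have finite second moments.*

*(b) The vectors $\xi(k)$ are identically distributed, with zero mean, finite fourth moments and positive definite covariance $\Sigma$.*

*(c) $E[\nu(k)]=0$, $E[\nu(k)^2]=q_k$, and $E[\nu(k)^4]\le\kappa q_k^2$ for some constant $\kappa$.*

**Assumption 3** (Gradual Variance). *The sequence $q_k$ is bounded. For every $\epsilon>0$ there is $\delta>0$ such that $q_j\le(1+\epsilon)q_k$ for all large $j,k$ with $|\log(j/k)|\le\delta$.*

Unlike [1], we require fourth moments and a fixed noise law, but we allow noise to be correlated across agents. Assumption 3 covers constant variances, a fixed state, and every bounded sequence asymptotic to a multiple of $k^{-\gamma}(\log k)^{\beta}$. We call the model *Gaussian* if the initial data and all shocks are Gaussian.

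Let $\pi>0$ be the stochastic vector with $\pi'A=\pi'$, and put $\sigma_i^2=\Sigma_{ii}$. Define

$$\sigma_*^2=\min\{w'\Sigma w:\ w\ge0,\ \mathbf 1'w=1\},$$

and let $w^*$ be the unique minimizer. For independent noise, $\sigma_*^{-2}=\sum_i\sigma_i^{-2}$.

The letters $c,C$ denote positive constants that depend only on $A$, $\kappa$ and the law of $\xi(0)$, and may change from line to line. How large $n$ or $k$ must be may also depend on $\{q_k\}$ and the initial data. The $\sigma$-field $\mathcal F_k$ is generated by the initial data and the shocks before date $k$.

For a vector $\alpha$ of signal weights, put

$$D=\operatorname{diag}(\alpha),\qquad M=A-D,\qquad g=D\pi,\qquad G=\mathbf 1'g .$$

Then $c|\alpha|\le G\le|\alpha|\le1$. The error $y(k)=\theta(k)\mathbf 1-x(k)$ satisfies $e(k)=y(k)+\xi(k)$ and

$$y(k+1)=My(k)+\zeta(k),\qquad \zeta(k)=\nu(k)\mathbf 1-D\xi(k). \tag{3}$$

The first lemma describes this system for fixed weights. Part (c) adapts the contraction property of resolvents of monotone operators [16].

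**Lemma 1.** *Let Assumptions 1 and 2 hold and fix $0<\alpha_i\le a_{ii}$. Put $J=\mathbf 1\pi'$, $Z=(I-M)^{-1}$, $W=ZD$ and $r=Z\mathbf 1$. There is $\lambda\in(0,1)$, depending only on $A$, such that:*

*(a) For all $t\ge0$, we have $|M^t|\le\min\{1,Ce^{-cGt}\}$ and*

$$|M^t-(1-G)^tJ|\le C(\lambda^t+Ge^{-cGt}),\qquad |M^t\mathbf 1-(1-G)^t\mathbf 1|\le CG .$$

*(b) $|Z-J/G|\le C$, the matrix $W$ is stochastic, and $c/G\le r_i\le C/G$.*

*(c) $\sum_i g_iE[((I-W)\xi(0))_i^2]\le\sum_ig_i\sigma_i^2-G\sigma_*^2$.*

*Proof:* (a) The matrix $M$ describes a random walk that is killed at node $i$ with probability $\alpha_i$, and its off-diagonal entries are those of $A$. From any node, the walk reaches a node with the largest $\alpha_i$ within $m-1$ steps with probability at least $c$. Thus $|M^m|\le1-cG$, which gives the first bound.

Since $A$ is primitive, $|A^t-J|\le C\lambda^t$ for some $\lambda\in(0,1)$. Decrease $c$ so that $c\le1/2$ and $\lambda e^c<1$. For $|v|\le1$, let $v_t=M^tv$, $z_t=\pi'v_t$ and $u_t=v_t-z_t\mathbf 1$. Then

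$$u_t=(A^t-J)v-\sum_{s<t}(A^{t-1-s}-J)Dv_s ,$$

so $|u_t|\le C(\lambda^t+Ge^{-cGt})$. The term $\lambda^t$ is absent when $v=\mathbf 1$. Also $z_{t+1}=(1-G)z_t-g'u_t$, so

$$|z_t-(1-G)^tz_0|\le G\sum_{s<t}e^{-G(t-1-s)}|u_s|\le CGe^{-cGt}.$$

The other two bounds follow.

(b) Summing (a) over $t$ gives the bound on $Z-J/G$, and hence $r_i\le C/G$. We have $Z\ge0$ and $(I-M)\mathbf 1=D\mathbf 1$, so $W$ is stochastic. It follows that $r_i|\alpha|\ge(W\mathbf 1)_i=1$.

(c) For any vector $f$, the vector $u=Wf$ satisfies $D(f-u)=(I-A)u$. Since $\pi'A=\pi'$,

$$\sum_ig_iu_i(f_i-u_i)=\tfrac12\sum_{i,j}\pi_ia_{ij}(u_i-u_j)^2\ge0 .$$

Hence $\sum_ig_i(f_i-u_i)^2\le\sum_ig_if_i^2-\sum_ig_iu_i^2$. Take $f=\xi(0)$ and note that $E[u_i^2]\ge\sigma_*^2$, because $W$ is stochastic. ■

Under the variance ratio rule, we mark the quantities of stage $n$ by an index $n$. Let $Q_n$ be the largest $q_k$ in stage $n$. By Assumption 3, $q_k=(1+o(1))Q_n$ uniformly over stages $n-1$, $n$ and $n+1$. Rule (2) gives

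$$\tfrac12\alpha^n\le\alpha^{n+1}\le2\alpha^n,\qquad G_n\ge c\phi_n,\qquad G_nL_n\ge cn^2. \tag{4}$$

By (3), we also have the crude bound

$$|y(k)|\le\Gamma_k:=|y(0)|+\sum_{j<k}\big(|\nu(j)|+|\xi(j)|\big),\qquad E[\Gamma_k^2]=O(k^2). \tag{5}$$

The next lemma shows that every agent's error is governed by

$$p_n=\frac{Q_n+(g^n)'\Sigma g^n}{2G_n}.$$

**Lemma 2.** *Let Assumptions 1–3 hold, and put $\mathcal H_n=\mathcal F_{K_n-L_{n-1}}$. For large $n$ and $k$ in stage $n$, there is a vector $y^\circ(k)$ with $|y(k)-y^\circ(k)|\le Ce^{-cn^2}\Gamma_{K_n}$ and*

$$E[y_i^\circ(k)^2\mid\mathcal H_n]\le\max\{p_{n-1},p_n\}+C(Q_n+G_n^2). \tag{6}$$

*It is a linear combination, with $\mathcal H_n$-measurable coefficients, of shocks independent of $\mathcal H_n$.*

*Proof:* First fix the weights and suppose the innovation variances are at most $Q$. The variable $\pi'\zeta(k)$ has variance at most $Q+g'\Sigma g$, and $E[|\zeta(k)|^2]\le C(Q+G^2)$. By Lemma 1(a),

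$$E[(M^s\zeta(k))_i^2]\le(1-G)^{2s}(Q+g'\Sigma g)+C(\lambda^s+Ge^{-cGs})(Q+G^2).$$

Sum over $s$, using independence and $1/(G(2-G))\le1/(2G)+1/2$. This gives

$$E\Big[\Big(\sum_{s<t}M^s\zeta(k-1-s)\Big)_i^2\Big]\le\big(1-(1-G)^{2t}\big)\frac{Q+g'\Sigma g}{2G}+C(Q+G^2). \tag{7}$$

Because the last block of a stage is ignored, both $\alpha^{n-1}$ and $\alpha^n$ are $\mathcal H_n$-measurable. Let $y^\circ$ solve (3) starting from zero at date $K_n-L_{n-1}$. The bound on $y-y^\circ$ follows from Lemma 1(a), (4) and (5).

For $k=K_n+t$, the vector $y^\circ(k)$ is the sum of $M_n^ty^\circ(K_n)$ and a conditionally independent, centered term to which (7) applies. By Minkowski's inequality, Lemma 1(a) and (7), each coordinate of the first term has conditional second moment at most

$$\big((1-G_n)^{2t}+CG_n\big)\big(p_{n-1}+C(Q_{n-1}+G_{n-1}^2)\big).$$

Adding the two bounds and using $G_np_{n-1}\le C(Q_n+G_n^2)$ proves (6). ■

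We next identify what the agents measure. With $W$ and $r$ held at their values in stage $n$, put

$$v_i=\big((I-W)\Sigma(I-W)'\big)_{ii}+Q_nr_i^2,\qquad Y_n=1+Q_n/G_n^2 .$$

Lemma 1(b) gives $cQ_n/G_n^2\le v_i\le CY_n$.

**Lemma 3.** *Let Assumptions 1–3 hold and fix $\epsilon\in(0,1)$. There are events $\mathcal E_n,\mathcal E_n'$ and a constant $C_\epsilon$ such that, for large $n$,*

$$\mathrm P(\mathcal E_n^c\mid\mathcal F_{K_n})\le C_\epsilon/n^2,\qquad \mathrm P((\mathcal E_n')^c)\le e^{-n},$$

*and on $\mathcal E_n\cap\mathcal E_n'$ we have, for all $i$,*

$$|U_i-v_i|\le\epsilon Y_n,\qquad -\epsilon Y_n\le V_i-\sigma_i^2\le(\epsilon+CG_n)Y_n. \tag{8}$$

*In particular, almost surely (8) holds for all large $n$.*

*Proof:* Let $\mathcal E_n'=\{\Gamma_{K_{n+1}}\le e^n\}$. Its probability bound follows from (5). We condition on $\mathcal F_{K_n}$ and drop the stage index. For $K_n+L\le k\le K_{n+1}$, define

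$$\tilde y(k)=\sum_{s<L}M^s\zeta(k-1-s).$$

On $\mathcal E_n'$, the difference $y(k)-\tilde y(k)=M^Ly(k-L)$ has norm at most $Ce^{n-cn^2}$. This tends to zero even after multiplication by $|Z|\le Ce^{\sqrt n}$, so we may replace $y$ by $\tilde y$ in the estimates below.

By Assumption 2, the fourth moment of any linear combination of shocks is at most $C$ times its squared variance. Thus (7) gives $E[\tilde y_i^2]\le CGY$ and $E[\tilde y_i^4]\le C(GY)^2$. Fix $\eta\in(0,1)$, and call a statement *typical* if it fails with conditional probability at most $C_\eta/n^2$.

Summing (3) over an inner block $b=[k_0,k_1)$ gives the identity

$$\sum_{k\in b}e(k)=\sum_{k\in b}\big[(I-W)\xi(k)+r\nu(k)\big]+Z\big(y(k_0)-y(k_1)\big).$$

Let $\Lambda_b$ be coordinate $i$ of the sum on the right. The variables $\Lambda_b^2/L$ are independent, with mean $v_i+o(Y)$ and second moment at most $CY^2$. By Chebyshev's inequality, their average is typically within $\eta Y$ of $v_i$.

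The boundary term, with $\tilde y$ in place of $y$, has second moment at most $CY/G\le CYL/n^2$. By Markov's inequality, the average of its square over blocks is typically at most $\eta YL$. The Cauchy–Schwarz inequality then gives $|U_i-v_i|\le C\sqrt\eta\,Y$.

For $V_i$, expand $(\xi_i+\tilde y_i)^2$ and average over the inner dates. The average of $\xi_i^2$ is typically within $\eta$ of $\sigma_i^2$. The products $\xi_i(k)\tilde y_i(k)$ are orthogonal and have second moments at most $CGY$, so their average is typically at most $\eta Y$ in absolute value. The block averages of $\tilde y_i^2$ have mean at most $CGY$ and second moment at most $C(GY)^2$, and they are independent for nonadjacent blocks. Their average is therefore typically between $0$ and $CGY$.

Choose $\eta$ small in terms of $\epsilon$, and let $\mathcal E_n$ be the event that all the typical statements hold. The last claim is the Borel–Cantelli lemma. ■

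We now show that the weights find the right order of magnitude from any starting point.

**Lemma 4.** *Let Assumptions 1–3 hold, and let $X_n$ be either $G_n/(\sqrt{Q_n}+\phi_n)$ or $\min\{\sqrt{Q_n},1\}/G_n$. Then $\limsup X_n\le C$ almost surely, and $\limsup E[X_n^2]\le C$.*

*Proof:* We take a small constant $\epsilon$ and a large constant $B$, and first work on $\mathcal E_n\cap\mathcal E_n'$. Let $S_n=\sum_ig_i^n\sigma_i^2$, so that $cG_n\le S_n\le CG_n$.

Suppose $G_n\ge B\sqrt{Q_n}$. Then $Y_n\le2$, and (8) gives $\sigma_i^2\hat R_i\le v_i+C\epsilon$. By Lemma 1(b) and (c),

$$\sum_ig_i^n\sigma_i^2\hat R_i\le S_n-G_n\sigma_*^2+CG_n(B^{-2}+\epsilon)\le S_n-\tfrac12G_n\sigma_*^2 .$$

Since $\psi(R)\le(1+R)/2$, rule (2) yields $S_{n+1}\le(1-c)S_n+C\phi_n$. If instead $G_n<B\sqrt{Q_n}$, then $S_{n+1}\le C\sqrt{Q_n}$ by (4). In both cases,

$$S_{n+1}\le(1-c)S_n+C(\sqrt{Q_n}+\phi_n).$$

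Next suppose $G_n\le\min\{\sqrt{Q_n},1\}/B$. Then $Y_n\ge B^2$ and $v_i\ge cY_n$. By (8), $U_i\ge(c-\epsilon)Y_n$ and $V_i\le(\epsilon+C/B)Y_n$. Hence $\hat R_i\ge4$ for all $i$. Also $2\alpha_i^n\le a_{ii}$ when $B$ is large, so every weight doubles.

In the first definition of $X_n$, we may replace $G_n$ by $S_n$. For either sequence and large $n$, (4) gives $X_{n+1}\le3X_n$ and $X_n\le Ce^{\sqrt n}$. The preceding paragraphs then give

$$X_{n+1}\le(1-c)X_n+C\quad\text{on }\mathcal E_n\cap\mathcal E_n'.$$

The almost sure bound follows from Lemma 3. Since $X_n$ is $\mathcal F_{K_n}$-measurable, we also have

$$E[X_{n+1}^2]\le(1-c+Cn^{-2})E[X_n^2]+C+Ce^{2\sqrt n-n},$$

which gives the moment bound. ■

The sharp constant depends on the rescaled weights $h^n=g^n/\sqrt{Q_n}$. For $h\ge0$ with $H=\mathbf 1'h>0$, define

$$F(h)=\frac{1+h'\Sigma h}{2H}.$$

Then $p_n=\sqrt{Q_n}\,F(h^n)$. The function $F$ is convex, being a squared norm of an affine map divided by a positive linear function. With $w=h/H$, we have $2F=1/H+Hw'\Sigma w$. Hence its minimum is $\sigma_*$, attained only at $h^*=w^*/\sigma_*$.

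We will see that for small weights the variance ratio of agent $i$ is close to

$$R_i(h):=\frac1{\sigma_i^2}\Big(\sigma_i^2-2(\Sigma w)_i+w'\Sigma w+\frac1{H^2}\Big)=1-\frac{2\,\partial_iF(h)}{\sigma_i^2}. \tag{9}$$

The equality holds because $\partial_iF=((\Sigma h)_i-F)/H$. It is the identity described in the Introduction. Put

$$d_i(h)=\psi(R_i(h))-1,\qquad T_i(h)=h_i(1+d_i(h)),\qquad \Delta(h)=\sum_ih_i\sigma_i^2d_i(h)^2 .$$

The map $T$ is an idealized revision by all agents at once. It never raises the common error.

**Lemma 5.** *For every nonzero $h\ge0$, we have $F(T(h))\le F(h)-\Delta(h)/8$.*

*Proof:* Let $u=T(h)-h$, so that $u_i=h_id_i$. Expanding and using (9),

$$2\,\mathbf 1'T(h)\,\big[F(T(h))-F(h)\big]=-H\sum_ih_i\sigma_i^2d_i(R_i-1)+u'\Sigma u .$$

The number $(1+d_i)^2$ lies between $1$ and $R_i$. Therefore $d_i(R_i-1)\ge d_i^2(2+d_i)\ge\frac32d_i^2$. By the Cauchy–Schwarz inequality,

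$$u'\Sigma u\le\Big(\sum_ih_i\sigma_i|d_i|\Big)^2\le H\Delta(h).$$

The right side of the first display is thus at most $-H\Delta(h)/2$. The claim follows since $\mathbf 1'T(h)\le2H$. ■

The map $T$ can have inefficient fixed points, at which some agents ignore their signals. The next lemma shows that perturbed orbits escape them.

**Lemma 6.** *Let $\mathcal K=\{h\ge0:1/B\le\mathbf 1'h\le B\}$ contain $h^*$. There are $\delta_0>0$ and $C_B$, depending only on $B$ and $\Sigma$, with the following property. Suppose that $0<\delta\le\delta_0$ and that, for all large $n$, the vector $h^n\in\mathcal K$ has positive coordinates and*

$$-\delta h_i^n\le h_i^{n+1}-T_i(h^n)\le\delta h_i^n+\delta^2\quad\text{for all }i. \tag{10}$$

*Then $\limsup F(h^n)\le\sigma_*+C_B\delta$.*

*Proof:* Constants in this proof may depend on $B$. The functions $R_i$ are bounded on $\mathcal K$, so (9) gives $|\partial_iF|\le C|d_i|$ there. Hence

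$$\sum_ih_i|\partial_iF(h)|+|T(h)-h|\le C\sqrt{\Delta(h)}. \tag{11}$$

The first two derivatives of $F$ are bounded on $\{h\ge0:1/(2B)\le H\le2B\}$. Thus (11) also gives $\sum_ih_i|\partial_iF(T(h))|\le C\sqrt{\Delta(h)}$. Taylor expansion at $T(h^n)$ and Lemma 5 now yield

$$F(h^{n+1})\le F(T(h^n))+C\delta\sqrt{\Delta(h^n)}+C\delta^2\le F(h^n)-\tfrac1{16}\Delta(h^n)+C\delta^2. \tag{12}$$

Let $z\in\mathcal K$ satisfy $\Delta(z)=0$, and let $I$ be its support. Then $(\Sigma z)_i=F(z)$ for $i\in I$. This implies $z_I=F(z)\Sigma_{II}^{-1}\mathbf 1$ and $F(z)\,\mathbf 1'z=1$, so $I$ determines $z$. Hence $\Delta$ has finitely many zeros, and each is a fixed point of $T$. If $z\ne h^*$, convexity gives an $i$ with $\partial_iF(z)<0$, that is, $d_i(z)>0$.

By continuity, the zeros have disjoint open neighborhoods $N_z$ in $\mathcal K$ with three properties:

1. For small $\delta_0$, no step (10) leads from one neighborhood to another.
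2. For each $z\ne h^*$, some $d_i$ is bounded below by a positive constant on $N_z$.
3. On $N_{h^*}$ we have $h\ge h^*/2$.

By (12) and compactness, there is $\gamma>0$ such that, for all small $\delta_0$, each step from outside $\bigcup N_z$ lowers $F$ by at least $\gamma$. Choose open neighborhoods $N_z'\subset N_z$ on which $|F-F(z)|<\gamma/4$. Decrease $\delta_0$ so that no step raises $F$ by more than $\gamma/4$, and each step from outside $\bigcup N_z'$ lowers $F$ by a fixed positive amount. Since $F\ge0$, the sequence visits $\bigcup N_z'$ infinitely often.

Consider two successive visits, to $N_z'$ and then to $N_{\tilde z}'$. If the sequence stays in $N_z$ throughout, then $\tilde z=z$. Otherwise, by property 1, it passes through a point outside $\bigcup N_z$. In that case

$$F(\tilde z)-\gamma/4\le F(z)+\gamma/4+\gamma/4-\gamma,$$

so $F(\tilde z)<F(z)$. This can happen only finitely often, so the sequence eventually stays in a single $N_z$.

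If $z\ne h^*$ and $\delta_0$ is small, property 2 and (10) make a positive coordinate grow geometrically, which is impossible in $\mathcal K$. Hence $z=h^*$, and property 3 gives $|h_i^n-h_i^*|\le h_i^n$ for large $n$. By convexity and (11),

$$f_n:=F(h^n)-\sigma_*\le\nabla F(h^n)'(h^n-h^*)\le C\sqrt{\Delta(h^n)}.$$

Now (12) gives $f_{n+1}\le f_n-cf_n^2+C\delta^2$. So $f_n$ falls by a fixed amount whenever it exceeds a suitable multiple of $\delta$, and it never rises by more than $C\delta^2$. The claim follows. ■

The following proposition is our main result.

**Proposition 1.** *Let Assumptions 1–3 hold, let all agents use the variance ratio rule, and put $\bar q=\limsup q_k$.*

*(a) For all $i$ and all large $k$,*

$$E[(x_i(k)-\theta(k))^2]\le C\Big(\sqrt{q_k}+q_k+\frac{(\log k)^9}{k}\Big).$$

*(b) If $k^2q_k/(\log k)^{18}\to\infty$, then for all $i$,*

$$\limsup_{k\to\infty}\frac{E[(x_i(k)-\theta(k))^2]}{\sigma_*\sqrt{q_k}}\le1+C\sqrt{\bar q}.$$

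*If in addition $q_k\to0$, then $\alpha_i(k)/\sqrt{q_k}\to w_i^*/(\pi_i\sigma_*)$ almost surely.*

*Proof:* (a) By (4), the right side of (6) is at most $C(Q_n/G_n+G_n)$. By Lemma 4, its expectation is at most $C(\sqrt{Q_n}+Q_n+\phi_n)$ for large $n$. By (5), the remainder $y-y^\circ$ has second moment $o(\phi_n)$. This proves (a).

(b) The hypothesis says that $\phi_n=o(\sqrt{Q_n})$. Let $q_\circ\in(0,1)$ be a small constant. If $\bar q\ge q_\circ$, the bound follows from (a), so assume $\bar q<q_\circ$. By Lemma 4, there is a constant $B$ such that almost surely $h^n\in\mathcal K$ for all large $n$. For such $n$ we have $Y_n\le C$ and $G_n\le B\sqrt{Q_n}$.

By Lemma 1(b), each row of $W$ is within $CG_n$ of $(g^n)'/G_n$, and $|r_i-1/G_n|\le C$. Comparing with (9), we get $|v_i-\sigma_i^2R_i(h^n)|\le C\sqrt{Q_n}$. Apply Lemma 3 along a sequence $\epsilon\downarrow0$. Almost surely,

$$|\hat R_i-R_i(h^n)|\le C\sqrt{Q_n}+o(1).$$

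For small $q_\circ$, the upper limit $a_{ii}$ in (2) eventually does not bind. The lower limit can only raise $h_i^{n+1}$, and by at most $\phi_{n+1}/\sqrt{Q_{n+1}}=o(1)$. Also $\psi$ is Lipschitz and $Q_{n+1}/Q_n\to1$. Hence (10) holds eventually for every $\delta>C\sqrt{\bar q}$. Choose $q_\circ$ so that $C\sqrt{q_\circ}<\delta_0$. Lemma 6 gives

$$\limsup F(h^n)\le\sigma_*+C\sqrt{\bar q}\quad\text{almost surely}. \tag{13}$$

We have $F(h)\le C(H+1/H)$, so by Lemma 4 the variables $F(h^n)$ are eventually bounded in $L^2$. They are therefore uniformly integrable, and (13) implies

$$\limsup E\big[\max\{F(h^{n-1}),F(h^n)\}\big]\le\sigma_*+C\sqrt{\bar q}.$$

Lemma 4 also gives $E[G_n^2]\le CQ_n$ for large $n$. Take expectations in (6) and divide by $\sqrt{Q_n}$. The remainder is negligible since $\phi_n=o(\sqrt{Q_n})$, and the bound follows.

If $\bar q=0$, then (13) and compactness give $h^n\to h^*$, which is the last claim. ■

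With independent noise, the last statement reads $\alpha_i(k)\sim\sigma_*\sqrt{q_k}/(\pi_i\sigma_i^2)$. Each agent comes to discount his signal in proportion to his centrality, without ever computing it.

We now compare the rule with better informed alternatives. An *estimator* of $\theta(k)$ is any measurable function of the initial data and all signals before date $k$. The beliefs $x_i(k)$ are examples. We use the following form of Kalman's theorem [9]. Given one signal per date with noise variance $\sigma^2$, the least mean square error of a linear predictor satisfies

$$P_{k+1}=\frac{\sigma^2P_k}{\sigma^2+P_k}+q_k. \tag{14}$$

The optimal predictor puts weight $P_k/(\sigma^2+P_k)$ on the new signal and the rest on its previous value. In the Gaussian model it is the posterior mean.

In the Gaussian model, the $m$ signals of each date are equivalent to one signal with noise variance $\sigma_0^2=1/(\mathbf 1'\Sigma^{-1}\mathbf 1)$. Let $\hat\theta(k)$ be the posterior mean given the initial data and all past signals. Its error $P_k^*$ solves (14) with $\sigma=\sigma_0$ and $P_0=0$. If $\Sigma^{-1}\mathbf 1\ge0$, as is always the case for independent noise, then $\sigma_0=\sigma_*$.

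**Proposition 2.** *Let Assumptions 1–3 hold and let $k^2q_k/(\log k)^{18}\to\infty$.*

*(a) In the Gaussian model with $\Sigma^{-1}\mathbf 1\ge0$, the variance ratio rule satisfies $\limsup E[y_i(k)^2]/P_k^*\le1+C\sqrt{\bar q}$ for all $i$. If also $q_k\to0$, then*

$$\frac{E[y_i(k)^2]}{P_k^*}\to1,\qquad \frac{E[(x_i(k)-\hat\theta(k))^2]}{P_k^*}\to0 .$$

*(b) Every rule (1) with deterministic signal weights satisfies $\liminf E[y_i(k)^2]/\sqrt{q_k}\ge\sigma_*$ for all $i$.*

*(c) If these weights are also common to all agents, as in [1], then*

$$\liminf_{k\to\infty}\frac{\sum_i\pi_iE[y_i(k)^2]}{\sqrt{q_k}}\ge\sqrt{\pi'\Sigma\pi}.$$

*Proof:* We first show that every nonnegative solution of (14) has $\liminf P_k/\sqrt{q_k}\ge\sigma$. Fix $\epsilon\in(0,1)$. For some $\delta>0$ and all large $k$, we have $q_j\ge q:=(1-\epsilon)q_k$ on $[(1-\delta)k,k]$. On this interval, $P_{j+1}$ is an increasing function of $P_j$ and is at least $P_j+q-P_j^2/\sigma^2$. Below the level $\sigma\sqrt{(1-\epsilon)q}$, the sequence therefore rises by at least $\epsilon q$ per date, and once it reaches that level it does not fall below it. Reaching it takes $O(1/\sqrt{q_k})=o(k)$ dates. Thus $P_k\ge(1-\epsilon)\sigma\sqrt{q_k}$.

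Part (a) now follows from Proposition 1(b) and the orthogonality relation

$$E[y_i(k)^2]=P_k^*+E[(x_i(k)-\hat\theta(k))^2].$$

In (b), $x_i(k)$ is a deterministic convex combination of initial beliefs and signals. If the signals of date $j$ have total weight $b_j$, their noise contributes at least $b_j^2\sigma_*^2$. So the error is at least that of a linear predictor based on one signal per date with noise variance $\sigma_*^2$.

In (c), we have $\pi'x(k+1)=(1-\alpha(k))\pi'x(k)+\alpha(k)\pi's(k)$. This is a linear predictor based on a signal with noise variance $\pi'\Sigma\pi$. The claim follows since $\sum_i\pi_iy_i^2\ge(\pi'y)^2$. ■

For example, consider a star in which each agent weights himself and his neighbors equally, with independent noise of equal variance. The center has $\pi_i=m/(3m-2)$. By part (c), every deterministic common weight rule loses a factor of at least $\sqrt m/3$ relative to $\sigma_*\sqrt{q_k}$. When $q_k\to0$ as in Proposition 1(b), the variance ratio rule loses nothing to first order, on this or any other network satisfying Assumption 1.

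The next result shows that a lower limit on $q_k$ is unavoidable.

**Proposition 3.** *Consider the Gaussian model with known $\Sigma$ and zero initial data. No single sequence of estimators $X(k)$ satisfies $E[(X(k)-\theta(k))^2]/P_k^*\to1$ for every variance sequence that obeys Assumption 3 and has $1\le k^2q_k\le2$ for $k\ge1$.*

*Proof:* Suppose $X$ does. Take a sequence $q$ in this class with $q_k=k^{-2}$ eventually. Let $b$ be the tent function of height one on $[1,2]$. For large even $K$, define $\tilde q_k=q_k+k^{-2}b(k/K)$. Let $\hat\theta$ and $\tilde\theta$ be the posterior means at date $2K$ under $q$ and $\tilde q$, and let $P_k$ and $\tilde P_k$ be the optimal errors. Averaging the last $K/2$ signals shows that both errors are at most $C/K$ on $[K,2K]$.

The two laws of the data differ only through the equivalent scalar signals. The covariance matrix of these signals before date $2K$ is at least $\sigma_0^2I$. Passing from $q$ to $\tilde q$ adds a positive semidefinite matrix with entries at most $C/K$, and hence with bounded Frobenius norm. Let $\mu_l\ge0$ be its eigenvalues relative to the original covariance. The relative entropy of the $\tilde q$-law with respect to the $q$-law is

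$$\tfrac12\sum_l\big(\mu_l-\log(1+\mu_l)\big)\le\tfrac14\sum_l\mu_l^2\le C .$$

Events whose probability vanishes under $q$ as $K\to\infty$ therefore also have vanishing probability under $\tilde q$. By efficiency and orthogonality, $\sqrt K\,(X(2K)-\hat\theta)\to0$ in probability under $q$. The same then holds under $\tilde q$.

On the other hand, (14) gives

$$\tilde P_{k+1}-P_{k+1}\ge(1-C/K)(\tilde P_k-P_k)+k^{-2}b(k/K),\qquad K\le k<2K .$$

So on $[3K/2,2K)$ the gain of the second filter exceeds that of the first by at least $c/K$, while both gains are at most $C/K$. The total weights that $\tilde\theta$ and $\hat\theta$ put on the signals of these dates thus differ by at least $c$. By the Cauchy–Schwarz inequality, the Gaussian variable $\tilde\theta-\hat\theta$ has variance at least $c/K$.

It follows that $E[(X(2K)-\tilde\theta)^2]\ge c/K$ under $\tilde q$ for large $K$. By orthogonality, the error ratio of $X$ at date $2K$ is at least $1+c$, where $c$ does not depend on $q$.

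Starting from $q_k=k^{-2}$, insert such bumps repeatedly, each after the end of the previous one. Later bumps do not affect earlier errors. The limiting sequence belongs to the class, and its error ratio is at least $1+c$ infinitely often. This is a contradiction. ■

## IV. Almost Sure Convergence of Beliefs

In this section the innovation variances are arbitrary unless stated otherwise. Let $\ell_k$ be the least $\ell\in\{1,\dots,k\}$ such that

$$\ell\,(q_{k-\ell}+\dots+q_{k-1})\ge1, \tag{15}$$

and let $\ell_k=k$ if there is none. This measures how many past signals are still useful at date $k$. The relevant condition is

$$\sum_{k\ge1}e^{-\epsilon\ell_k}<\infty\qquad\text{for every }\epsilon>0. \tag{16}$$

**Proposition 4.** *Consider the Gaussian model under Assumptions 1 and 2.*

*(a) If (16) fails, every sequence of estimators $X(k)$ has $\limsup|X(k)-\theta(k)|>0$ almost surely.*

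*(b) If (16) holds, there are deterministic common signal weights $\alpha(k)\to0$ under which $x_i(k)-\theta(k)\to0$ almost surely for all $i$.*

*(c) Under Assumption 3, condition (16) is equivalent to $q_k\log^2k\to0$. When it holds, the variance ratio rule gives $x_i(k)-\theta(k)\to0$ almost surely for all $i$.*

*Proof:* (a) Let the series diverge at $\epsilon$. The dates at which (15) has no solution contribute a finite sum, and we discard them. To each remaining date attach the interval $I_k=[k-\ell_k,k)$.

For $\ell=1,2,\dots$ in turn, select a maximal family of intervals of length $\ell$ that are disjoint from each other and from those already selected. Every $I_k$ meets a selected interval of no greater length. A selected interval of length $\ell'$ meets at most $2\ell$ intervals of each length $\ell\ge\ell'$. Since $\sum_{\ell\ge\ell'}2\ell e^{-\epsilon\ell}=O(e^{-\epsilon\ell'/2})$, we obtain

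$$\sum_{I_k\text{ selected}}e^{-\epsilon\ell_k/2}=\infty. \tag{17}$$

Fix a selected interval. The increment $\Theta=\theta(k)-\theta(k-\ell_k)$ has variance $Q\ge1/\ell_k$. Reveal $\mathcal F_{k-\ell_k}$ and the residuals $\nu(j)-q_j\Theta/Q$, $j\in I_k$, which are jointly independent of $\Theta$. Each signal vector in the interval is then a known term plus $f_j\Theta\mathbf 1+\xi(j)$, with $0\le f_j\le1$. Given these signals too, $X(k)$ is known and $\theta(k)$ is Gaussian with precision at most $1/Q+\ell_k/\sigma_0^2\le C\ell_k$.

Among intervals of a given length, a Gaussian law puts most mass on the one centered at its mean. Hence, for $\eta>0$,

$$\mathrm P\big(|X(k)-\theta(k)|>\eta\mid\mathcal F_{k-\ell_k}\big)\ge ce^{-C\eta^2\ell_k}.$$

Choose $\eta$ with $C\eta^2\le\epsilon/2$. The event on the left belongs to $\mathcal F_k$, and the selected intervals are disjoint. By (17) and the conditional Borel–Cantelli lemma, infinitely many of these events occur almost surely.

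(b) Condition (16) implies $\ell_k\to\infty$. Let $P_k$ solve (14) with $\sigma^2=\max_i\sigma_i^2$ and $P_0=1$. Comparison with the average of the last $\ell_k-1$ signals gives $P_k\le(\sigma^2+1)/(\ell_k-1)$ for large $k$. Set

$$\alpha(k)=\min\Big\{\frac{P_k}{\sigma^2+P_k},\ \min_ia_{ii}\Big\}.$$

As in [1], Eq. (3) shows that $u_k=\max_iE[y_i(k)^2]$ satisfies

$$u_{k+1}\le(1-\alpha(k))^2u_k+\alpha(k)^2\sigma^2+q_k .$$

For large $k$, the positive sequence $P_k$ satisfies this relation with equality. Hence $u_k=O(P_k)=O(1/\ell_k)$. Since $y_i(k)$ is Gaussian, (16) makes $\mathrm P(|y_i(k)|>\eta)$ summable for every $\eta>0$.

(c) If $q_k\log^2k\to0$, then $\ell_k/\log k\to\infty$ and (16) holds. Otherwise, Assumption 3 gives $\beta,\delta>0$ and infinitely many $K$ such that $q_k\ge\beta^2/\log^2K$ throughout $[K,(1+\delta)K]$. For large such $K$, at least $\delta K/2$ dates in this interval have $\ell_k\le(2/\beta)\log K$. So (16) fails at $\epsilon=\beta/2$.

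Now let $q_k\log^2k\to0$ and use the variance ratio rule. Let $\mathcal D_n\in\mathcal H_n$ be the event that the right side of (6) is at most $b_n:=C(\sqrt{Q_n}+\phi_n)$. For a suitable $C$, Lemma 4 shows that almost surely $\mathcal D_n$ occurs for all large $n$. Given $\mathcal H_n$, each $y_i^\circ(k)$ is a centered Gaussian variable. Therefore

$$\mathrm P\Big(\mathcal D_n\text{ and }\max_{K_n\le k<K_{n+1}}|y^\circ(k)|>\eta\Big)\le2mK_{n+1}e^{-\eta^2/(2b_n)}.$$

This is summable because $b_n\log K_{n+1}\to0$. By (5), the remainders $Ce^{-cn^2}\Gamma_{K_n}$ in Lemma 2 have summable second moments, so they also vanish almost surely. ■

## V. Conclusions

We have shown that agents who keep their own surprises from being persistent can pool information efficiently, with no change in whom they trust and no communication beyond beliefs. For gradual innovation variances that vanish more slowly than $(\log k)^{18}/k^2$, the variance ratio rule attains the best first-order error of any deterministic signal weights. In the Gaussian model with independent noise, it matches the centralized Bayesian. The network then affects only lower-order terms and the time needed for tuning. In the Gaussian model, whether almost sure learning is possible depends on the innovation variances alone.

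Our results are asymptotic for a fixed network, and we have not bounded the tuning time in terms of its size. For a fixed state, Proposition 1(a) gives the optimal rate only up to a factor $(\log k)^9$. When correlations call for negative weights on some signals, the rule attains the optimum over weighted averages, which falls short of the Bayesian error. It would also be useful to dispense with the common calendar, and to treat vector states of which each agent observes only a part.

## References

[1] D. Acemoglu, A. Nedić, and A. Ozdaglar, *Convergence of rule-of-thumb learning rules in social networks*, Proceedings of IEEE CDC, 2008.

[2] R. Carli, A. Chiuso, L. Schenato, and S. Zampieri, *Distributed Kalman filtering based on consensus strategies*, IEEE Journal on Selected Areas in Communications **26** (2008), 622–633.

[3] J.H. Cochrane, *How big is the random walk in GNP?*, Journal of Political Economy **96** (1988), 893–920.

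[4] G. Como, F. Fagnani, and A.V. Proskurnikov, *Reaching optimal distributed estimation through myopic self-confidence adaptation*, arXiv:2207.01384, 2022.

[5] K. Dasaratha, B. Golub, and N. Hak, *Learning from neighbours about a changing state*, Review of Economic Studies **90** (2023), 2326–2369.

[6] P.M. DeMarzo, D. Vayanos, and J. Zwiebel, *Persuasion bias, social influence, and unidimensional opinions*, Quarterly Journal of Economics **118** (2003), 909–968.

[7] R.M. Frongillo, G. Schoenebeck, and O. Tamuz, *Social learning in a changing world*, arXiv:1109.5482, 2011.

[8] B. Golub and M.O. Jackson, *Naïve learning in social networks and the wisdom of crowds*, American Economic Journal: Microeconomics **2** (2010), 112–149.

[9] R.E. Kalman, *A new approach to linear filtering and prediction problems*, Journal of Basic Engineering **82** (1960), 35–45.

[10] S. Kar, J.M.F. Moura, and H.V. Poor, *Distributed linear parameter estimation: Asymptotically efficient adaptive strategies*, SIAM Journal on Control and Optimization **51** (2013), 2200–2229.

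[11] H. Kesten, *Accelerated stochastic approximation*, Annals of Mathematical Statistics **29** (1958), 41–59.

[12] H.J. Kushner and J. Yang, *Analysis of adaptive step-size SA algorithms for parameter tracking*, IEEE Transactions on Automatic Control **40** (1995), 1403–1410.

[13] F. Lillo, G. Livieri, and G. Palmari, *Online learning of scale parameters in score-driven filters*, arXiv:2608.09218, 2026.

[14] A.W. Lo and A.C. MacKinlay, *Stock market prices do not follow random walks: Evidence from a simple specification test*, Review of Financial Studies **1** (1988), 41–66.

[15] R.K. Mehra, *On the identification of variances and adaptive Kalman filtering*, IEEE Transactions on Automatic Control **15** (1970), 175–184.

[16] G.J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Mathematical Journal **29** (1962), 341–346.

[17] S. Shahrampour, A. Rakhlin, and A. Jadbabaie, *Online learning of dynamic parameters in social networks*, Advances in Neural Information Processing Systems, 2013.

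[18] Y. Yu, *Monotonic convergence of a general algorithm for computing optimal designs*, Annals of Statistics **38** (2010), 1593–1606.

[19] X. Zhao and A.H. Sayed, *Performance limits for distributed estimation over LMS adaptive networks*, IEEE Transactions on Signal Processing **60** (2012), 5107–5124.
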